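# Integer optimal control without smoothing: uncomputable optimal values for transport systems and exact relaxations for poroviscoelastic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard methods for integer optimal control rely on a control-to-state operator that smooths its input. Bociu, Manns, Severitt, and Strikwerda proposed to supply this property by mollifying the control. We prove that, in general, no method can make up for its absence uniformly in the weight of the total variation penalty. We construct one linear transport system with constant coefficients, binary controls, and a convex quadratic tracking objective whose optimal value no algorithm can approximate to within a fixed constant. For this system, no computable hierarchy of relaxations converges for all targets, and the total variation of nearly optimal controls exceeds every computable bound. We then determine what remains possible. For nonlinear objectives, we give a necessary and sufficient condition for rounding without loss. For convex quadratic objectives with a pseudolocal Hessian, we find the exact relaxation and a corrected mollification that converges uniformly in the penalty weight. This covers poroelastic and poroviscoelastic systems in three dimensions.

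## 1 Introduction

This article concerns the problem

$$
\inf_w\ j(w)+\alpha\operatorname{TV}(w)\quad\text{s.t.}\quad w(x)\in W\ \text{ for a.a. }x\in\Omega. \tag{P}
$$

Here $W\subset\mathbb R$ is finite, $\alpha\ge0$, and $j$ is a reduced objective such as $j(w)=\frac12\|Gw-d\|^2$, where $G$ is the solution operator of a partial differential equation (PDE). We write $V(\alpha)$ for the value of (P), and $V_{\rm rel}$ for the infimum of $j$ over controls with values in $\operatorname{conv}W$. The difference $V(0)-V_{\rm rel}$ is the *integrality gap*.

Two families of methods are in common use, and both depend on smoothing. The combinatorial integral approximation solves the relaxed problem and rounds its solution. It rests on the absence of an integrality gap, which follows from compactness of $G$ [12, 13, 16, 25]. The trust-region method of [18, 20] treats (P) directly for $\alpha>0$. Its analysis assumes

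$$
|\nabla^2j(w)(f,g)|\le C\|f\|_{L^1}\|g\|_{L^1}. \tag{1.1}
$$

Convex relaxations that certify lower bounds in function space are developed in [7, 22].

Bociu, Manns, Severitt, and Strikwerda [4] found that poroviscoelastic systems violate (1.1) and satisfy only its analogue with $L^2$-norms. They replaced $j$ by $j\circ K_\varepsilon$, where $K_\varepsilon$ is a mollification, and proved $\Gamma$-convergence as $\varepsilon\to0$ for fixed $\alpha>0$. The resulting convergence of optimal values uses the compactness supplied by the TV-term, which is lost as $\alpha\to0$. This leaves open whether smoothing is only a convenience of the analysis, or whether the underlying integer control problem changes its nature without it.

**Contributions.** Our main result, Theorem 3.1, shows that the problem becomes algorithmically unsolvable. We give a fixed linear transport system on a two-dimensional torus, a constant $c_*>0$, and explicit piecewise constant targets $d_N$. For every $N$, the relaxed value is zero, and the binary value $V(0)$ is either zero or at least $c_*$. It is undecidable which case holds. The second case occurs for infinitely many $N$, but any algorithm that produces valid lower bounds obtains a positive bound for only finitely many $N$. The convergence $V(\alpha)\to V(0)$ has no computable rate.

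This construction needs oscillations of the control to propagate, and we show that the gap has an explicit formula when they do not. To a Hessian $A$ we attach a function $\phi_A$, its *feedthrough density*. Theorem 4.4 shows that this density gives the sharp bound on the cost of rounding, also for nonlinear objectives. Theorem 4.5 gives the exact relaxation of every convex quadratic objective with a pseudolocal Hessian.

Finally, we return to the method of [4]. Its worst error over $\alpha>0$ converges precisely to the integrality gap, and in the pseudolocal case a correction by $\phi_A$ removes this error. We compute $\phi_A$ for the three-dimensional porous media models of [4].

**Related work.** The complexity of discretized integer control problems is studied in [6, 21]. Hilbert's tenth problem has been used to prove undecidability for quadratically constrained integer programs [14], quantum control [5], and extension problems in topology [8]. In our result the control values and the horizon are bounded, the dynamics are linear, and even approximation is impossible. We know of no earlier result of this kind in integer optimal control. Its form resembles the theorem on entangled games in [15], which we do not use. The use of a linearity test and its Fourier analysis come from the theory of probabilistically checkable proofs [1, 2, 3].

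For linear $G$, the qualitative case of Theorem 4.4 amounts to Randrianantoanina's characterization of narrow operators on $L^2$ [24]. Our additions are the nonlinear case and the sharp quantitative form. Theorem 4.5 extends the relaxation of Tikhonov terms in [10, 19] and is related to Kohn's two-well formula [17].

**Structure of the paper.** Section 2 fixes notation and recalls two facts from computability theory. Section 3 proves the main result. The exact relaxation is derived in Section 4 and applied to input regularization in Section 5. Section 6 treats porous media, and Section 7 concludes.

## 2 Notation and Primer on Computability

**Notation.** The control domain $\Omega$ is a finite disjoint union of bounded Lipschitz domains, whose dimensions may differ. Integrals and total variations are summed over these domains. A control with several binary components is thus a scalar control on several copies of a domain.

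The symbols $(\cdot,\cdot)$, $\|\cdot\|$, and $\rightharpoonup$ refer to $L^2$, and $L^2(E)$ consists of the functions that vanish outside $E$. We assume $|W|\ge2$. The sets $\mathcal W$ and $\mathcal U$ consist of the measurable functions with values in $W$ and $\operatorname{conv}W$, respectively. We use three standard facts:

- $\mathcal W$ is weakly dense in the weakly compact set $\mathcal U$.
- The sets $\{w\in\mathcal W:\operatorname{TV}(w)\le R\}$ are compact in $L^2$.
- Their union is dense in $\mathcal W$.

In particular, $V(\alpha)\downarrow V(0)=\inf_{\mathcal W}j$ as $\alpha\downarrow0$ if $j$ is continuous.

Let $\mathbb T=\mathbb R/\mathbb Z$. For $x\in\mathbb T$, we denote its representative in $[0,1)$ by $\langle x\rangle$ and its distance to $0$ by $|x|_{\mathbb T}$. We put $e(x)=e^{2\pi ix}$, so that

$$
4|x|_{\mathbb T}\le|e(x)-1|\le2\pi|x|_{\mathbb T}. \tag{2.1}
$$

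**Diophantine sets.** A subset of $\mathbb N$ is *recursively enumerable* if an algorithm lists its elements. Post [23] constructed a recursively enumerable set $S$ whose complement is infinite but contains no infinite recursively enumerable set. In particular, membership in $S$ is undecidable. We fix such a set.

By the Davis–Putnam–Robinson–Matiyasevich theorem [11], there is a polynomial $\mathcal P$ with integer coefficients such that $N\in S$ if and only if $\mathcal P(N,\cdot)$ has an integer zero. Introduce one unknown for each intermediate result in the evaluation of $\mathcal P$. This gives a finite system $\mathcal D_N$ in unknowns $k_1,\dots,k_\nu\in\mathbb Z$ with equations of the forms

$$
k_1=1,\qquad k_2=N,\qquad k_a+k_b=k_c,\qquad k_ak_b=k_c .
$$

Only the second equation depends on $N$, and $\mathcal D_N$ is solvable if and only if $N\in S$.

## 3 Uncomputability for a Transport System

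We first state the result. We then prove two lemmas on second differences, carry out the construction, and derive the consequences for algorithms.

**PDE model.** Let $Q=(0,1)\times\mathbb T^2$, with points $(t,x,z)$. Let $\mathbf b_0,\dots,\mathbf b_4$ be the velocities $(0,0)$, $(\pm1,0)$, and $(0,\pm1)$. The state $y=(y_0,\dots,y_4):Q\to\mathbb R^{5m}$ solves

$$
\partial_ty_i+\mathbf b_i\cdot\nabla y_i=0,\qquad y_i(0,\cdot)=w_0,\qquad i=0,\dots,4. \tag{3.1}
$$

The control $w=(w_0,w_1)$ consists of the initial value $w_0:\mathbb T^2\to\{0,1\}^m$ and a distributed control $w_1:Q\to\{0,1\}^{m'}$. For constant matrices $C,D$ and a target $d_N$, let

$$
j_N(w)=\tfrac12\|Cy+Dw_1-d_N\|_{L^2(Q)}^2. \tag{3.2}
$$

Identifying $\mathbb T^2$ with the unit square, we obtain an instance of (P) with $W=\{0,1\}$, whose value we denote by $V_N(\alpha)$. The objective is convex and quadratic. Its Hessian is bounded on $L^2$ and independent of $N$.

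**Theorem 3.1.** *There are $m,m'\in\mathbb N$, integer matrices $C,D$, a rational number $c_*>0$, and an algorithm that maps $N\in\mathbb N$ to a target $d_N$, such that the following hold.*

1. *The target $d_N$ has integer components and is constant on each cell of a finite partition of $Q$ into rational polyhedra. It is bounded independently of $N$.*
2. *For every $N$, the relaxed value $\min_{\mathcal U}j_N$ is zero.*
3. *If $N\in S$, then $j_N(w)=0$ for some binary control with $\operatorname{TV}(w)<\infty$.*
4. *If $N\notin S$, then $j_N(w)\ge c_*$ for every measurable binary control.*

### 3.1 Second Differences on the Circle

A bounded control can store an arbitrarily large integer as a frequency. The first lemma recovers this integer, with an error estimate that does not depend on its size.

**Lemma 3.2.** *For every measurable $f:\mathbb T\to\mathbb T$, there are $n\in\mathbb Z$ and $\gamma\in\mathbb T$ with*

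$$
\int_{\mathbb T}|f(z)-nz-\gamma|_{\mathbb T}^2\,dz\le3\int_{\mathbb T^2}|f(z+t)+f(z-t)-2f(z)|_{\mathbb T}^2\,dz\,dt .
$$

*If $f$ is jointly measurable in $z$ and a parameter, then $n$ and $\gamma$ can be chosen measurably in the parameter.*

*Proof.* Let $F=e(f)$. Expansion in Fourier series gives

$$
\Lambda:=\int_{\mathbb T^2}F(z+t)F(z-t)\overline{F(z)}^{\,2}\,dz\,dt=\sum_{l\in\mathbb Z}\widehat F(l)^2\,\overline{\widehat{F^2}(2l)} .
$$

Both $F$ and $F^2$ have norm one. The Cauchy–Schwarz inequality therefore gives $|\Lambda|\le\max_l|\widehat F(l)|$.

Let $n$ be the first maximizer in a fixed enumeration of $\mathbb Z$, and define $\gamma$ by $\widehat F(n)=|\widehat F(n)|e(\gamma)$. These choices are measurable in a parameter. We obtain

$$
\int_{\mathbb T}|F(z)-e(nz+\gamma)|^2\,dz=2-2|\widehat F(n)|\le2-2\operatorname{Re}\Lambda .
$$

The right-hand side is the integral of $|e(f(z+t)+f(z-t)-2f(z))-1|^2$ over $\mathbb T^2$. The claim follows from (2.1) and $\pi^2/4<3$. ∎

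For a function $h$ on $\mathbb T$, write $\Delta h(x,t)=h(x+t)+h(x-t)-2h(x)$. In particular, set

$$
\sigma(x,t)=\langle x+t\rangle+\langle x-t\rangle-2\langle x\rangle .
$$

This is an integer in $(-2,2)$, so $\sigma\in\{-1,0,1\}$. The second lemma will allow us to check products of frequencies by linear relations with bounded coefficients.

**Lemma 3.3.** *Let $h:\mathbb T\to\mathbb R$ be measurable, and let all its level sets have measure zero. Then $\Delta h\ne0$ on a subset of $\mathbb T^2$ of measure at least $1/2$.*

*Proof.* The distribution of $h$ has no atoms, so $U(x)=|\{h<h(x)\}|$ is uniformly distributed on $[0,1]$. For fixed $x$, the sets

$$
\{t:h(x+t)>h(x)\}\quad\text{and}\quad\{t:h(x-t)<h(x)\}
$$

have measures $1-U(x)$ and $U(x)$. If $\Delta h(x,t)=0$, then $t$ belongs to both sets or to neither. Thus $\{t:\Delta h(x,t)\ne0\}$ has measure at least $|1-2U(x)|$. The integral of this bound over $x$ is $1/2$. ∎

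### 3.2 Proof of Theorem 3.1

**Step 1: Local rules.** Let $I$ consist of the indices $1,\dots,\nu$ and two further indices $P',P''$ for each product equation $P$ of $\mathcal D_N$. Let $M$ be a power of two, to be fixed in Step 3, and put $m=|I|\log_2M$. Reading groups of components as binary digits, we identify a binary $w_0$ with a family of functions

$$
f_a:\mathbb T^2\to M^{-1}\mathbb Z/\mathbb Z\subset\mathbb T,\qquad a\in I.
$$

We write $L\approx0$ for $|L|_{\mathbb T}\le6/M$. Below, $\Delta$ acts in the variable $x$, we abbreviate $\sigma=\sigma(x,t)$, and $f_a$ without arguments means $f_a(x,z)$. We say that $w_0$ *obeys the rules at* $(t,x,z)$ if the following hold.

- **(R1)** $f_a(x,z+t)+f_a(x,z-t)-2f_a\approx0$ for all $a\in I$.
- **(R2)** $f_a(x+t,z)-f_a\approx0$ for $a=1,\dots,\nu$.
- **(R3)** $f_1-z\approx0$, $f_2-Nz\approx0$, and $f_a+f_b-f_c\approx0$ for each equation $k_a+k_b=k_c$.
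- **(R4)** For each equation $P:k_ak_b=k_c$, there is $\tau\in\{-1,0,1\}$ with
$$
\Delta f_{P'}-\sigma f_a+\tau z\approx0\qquad\text{and}\qquad\Delta f_{P''}-\sigma f_c+\tau f_b\approx0 .
$$

The rules involve $w_0$ only at $(x,z)$, $(x\pm t,z)$, and $(x,z\pm t)$. By (3.1), these five values form the state $y(t,x,z)$. Each expression in the rules contains at most six values of the functions $f_a$, counted with multiplicity, with coefficients in $\{-1,0,1\}$.

**Step 2: A solution of $\mathcal D_N$ gives a control that obeys the rules everywhere.** Let $k$ solve $\mathcal D_N$. Put $n_a\equiv k_a$ for $a=1,\dots,\nu$. For $P:k_ak_b=k_c$, put

$$
n_{P'}(x)=k_a\langle x\rangle-\langle k_ax\rangle,\qquad n_{P''}(x)=k_b\,n_{P'}(x).
$$

These are integer-valued step functions. With $\tau=\sigma(k_ax,k_at)\in\{-1,0,1\}$, they satisfy

$$
\Delta n_{P'}=\sigma k_a-\tau,\qquad\Delta n_{P''}=\sigma k_c-\tau k_b. \tag{3.3}
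$$

Hence the $\mathbb T$-valued functions $n_a(x)z$ satisfy (R1)–(R4) with $=$ in place of $\approx$.

Let $f_a(x,z)$ be $n_a(x)z$ rounded down to a multiple of $1/M$. This changes each expression by at most $6/M$, so the rules hold everywhere. The resulting $w_0$ is piecewise constant on finitely many rectangles.

**Step 3: A control that nearly obeys the rules gives a solution of $\mathcal D_N$.** Let $\mathcal L$ be the list of expressions in (R2)–(R4), with the three values of $\tau$ listed separately. Its length depends on neither $M$ nor $N$. Fix $M$ so large that

$$
\eta:=M^{-2}+80\,|\mathcal L|\,M^{-1/2}<\tfrac14 .
$$

Suppose that $w_0$ obeys the rules outside a subset of $Q$ of measure at most $M^{-2}$. We show that $N\in S$.

Apply Lemma 3.2 to $f_a(x,\cdot)$ for each $x$. This gives measurable functions $n_a:\mathbb T\to\mathbb Z$, $\gamma_a$, and $\rho_a$ with

$$
f_a(x,z)=n_a(x)z+\gamma_a(x)+\rho_a(x,z).
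$$

By (R1) and $|\cdot|_{\mathbb T}\le1/2$,

$$
\int_{\mathbb T^2}|\rho_a|_{\mathbb T}^2\le3\Big(\frac{36}{M^2}+\frac1{4M^2}\Big),\qquad\text{so}\qquad\int_{\mathbb T^2}|\rho_a|_{\mathbb T}\le\frac{11}M .
$$

In an expression $L\in\mathcal L$, all functions are evaluated at the same $z$, and the coefficients do not depend on $z$. Inserting the decomposition gives

$$
L=r_L(x,t)\,z+\gamma_L(x,t)+\rho_L(t,x,z),\qquad\int_Q|\rho_L|_{\mathbb T}\le\frac{66}M .
$$

The integer $r_L(x,t)$ is obtained from $L$ by replacing each $f_a(\cdot,z)$ by $n_a(\cdot)$ and the remaining $z$ by $1$.

If $L\approx0$, then either $|\rho_L|_{\mathbb T}>M^{-1/2}$ or $|r_Lz+\gamma_L|_{\mathbb T}\le7M^{-1/2}$. By Markov's inequality, the first alternative holds on a set of measure at most $66M^{-1/2}$. Where $r_L(x,t)\ne0$, the map $z\mapsto r_Lz+\gamma_L$ preserves the measure on $\mathbb T$. Therefore

$$
|\{(t,x,z)\in Q:L\approx0\text{ and }r_L\ne0\}|\le80M^{-1/2}.
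$$

Thus, outside a subset of $Q$ of measure at most $\eta$, the rules hold and $L\approx0$ implies $r_L=0$ for every $L\in\mathcal L$. The resulting equations do not involve $z$. Consequently, for all $(x,t)$ outside a set of measure at most $\eta$:

- **(E2)** $n_a(x+t)=n_a(x)$ for $a=1,\dots,\nu$.
- **(E3)** The vector $(n_1(x),\dots,n_\nu(x))$ solves the linear equations of $\mathcal D_N$.
- **(E4)** For each $P:k_ak_b=k_c$, there is $\tau$ with $\Delta n_{P'}=\sigma n_a(x)-\tau$ and $\Delta n_{P''}=\sigma n_c(x)-\tau n_b(x)$.

The pair $(x,x+t)$ is uniformly distributed on $\mathbb T^2$. By (E2) and Fubini's theorem, there is $k\in\mathbb Z^\nu$ such that $(n_1(x),\dots,n_\nu(x))=k$ outside a set of measure at most $\eta$. By (E3), $k$ solves the linear equations. By (E4), the identities (3.3) hold for some $\tau$ at all $(x,t)$ outside a set of measure at most $2\eta<1/2$.

It remains to check a product equation $P:k_ak_b=k_c$. Put $r=k_ak_b-k_c$ and

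$$
h(x)=k_b\,n_{P'}(x)-n_{P''}(x)-r\langle x\rangle\in\mathbb R .
$$

Wherever (3.3) holds,

$$
\Delta h=k_b(\sigma k_a-\tau)-(\sigma k_c-\tau k_b)-r\sigma=0 .
$$

Suppose $r\ne0$. Since $h(x)\equiv-rx$ modulo $1$, all level sets of $h$ are finite. Lemma 3.3 then gives $\Delta h\ne0$ on a set of measure at least $1/2$, a contradiction. Hence $k$ solves $\mathcal D_N$, and $N\in S$.

**Step 4: The objective.** For $p\in\{0,1\}^{5m}$, let $B_p\subset Q$ be the set of points at which the state value $p$ would violate the rules. The rules depend on the point only through $\sigma(x,t)$, $z$, and $Nz$. Thus $B_p$ is a finite union of rational polyhedra that can be computed from $N$.

Write $y^1,\dots,y^{5m}$ for the scalar components of $y$. The affine function

$$
H_p(y)=\sum_{i=1}^{5m}\big(p_i+(1-2p_i)y^i\big)
$$

equals the Hamming distance between $y$ and $p$ if $y$ is binary. Let $w_1$ have one component $s_{p,i}$ for each $p$ and each $i\le5m$. Define $C$, $D$, and $d_N$ by

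$$
(Cy+Dw_1-d_N)_p=H_p(y)-\sum_{i=1}^{5m}s_{p,i}-\chi_{B_p}. \tag{3.4}
$$

Then $C$ and $D$ do not depend on $N$, and $(d_N)_p=\chi_{B_p}-\sum_ip_i$. This proves assertion 1.

If all components of $w_0$ equal $1/2$ and $s_{p,i}=1/2-\chi_{B_p}/(5m)$, then (3.4) vanishes. This proves assertion 2.

If $N\in S$, take $w_0$ from Step 2. Then $H_p(y)-\chi_{B_p}\in\{0,\dots,5m\}$ everywhere. Set $s_{p,i}=1$ exactly when $i\le H_p(y)-\chi_{B_p}$. The residual vanishes, and the control is piecewise constant on finitely many polyhedra. This proves assertion 3.

If $N\notin S$, Step 3 shows that every binary $w_0$ violates the rules on a set of measure greater than $M^{-2}$. At each point of this set, the component of (3.4) with $p=y(t,x,z)$ is at most $-1$. Assertion 4 follows with $c_*=1/(2M^2)$. ∎

### 3.3 Consequences for Algorithms

**Corollary 3.4.** *The problems of Theorem 3.1 have the following properties.*

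1. *No algorithm computes from $N$ the value $V_N(0)$, or the integrality gap, to within $c_*/3$.*
2. *There are infinitely many $N$ with $V_N(0)\ge c_*$. However, an algorithm that lists valid rational lower bounds for $V_N(0)$ on each input $N$ lists a positive one for only finitely many $N$, even if it runs forever.*
3. *Let $\Theta:\mathbb N\to\mathbb N$ be positive and computable. For infinitely many $N$, we have $V_N(0)=0$, but every binary control with $j_N(w)\le c_*/2$ has $\operatorname{TV}(w)>\Theta(N)$. For these $N$, we have $V_N(\alpha)\ge c_*/2$ whenever $\alpha\ge c_*/\Theta(N)$.*

*Proof.* An algorithm as in assertion 1 would decide $S$. In assertion 2, the inputs with a positive output form a recursively enumerable subset of $\mathbb N\setminus S$. This subset is finite by the choice of $S$.

Suppose that the first claim of assertion 3 fails. Then, for all but finitely many $N\in S$, some binary $w$ satisfies $j_N(w)\le c_*/2$ and $\operatorname{TV}(w)\le\Theta(N)$. Replace $w$ by its majority value on each cell of a uniform grid of width $h$. By the Poincaré inequality, this changes $w$ by at most $(C_0h\Theta(N))^{1/2}$ in $L^2$, with $C_0$ independent of $N$.

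The functions $j_N$ have a common Lipschitz constant on $\mathcal U$. For a computable width $h=h(N)$, the new control therefore has objective value below $c_*$. There are finitely many binary controls on this grid, and their objective values are computable rational numbers. Testing all of them decides $S$ up to finitely many exceptions, which is impossible. The bound on $V_N(\alpha)$ follows directly from the first claim. ∎

**Remark 3.5.** The situation is different for compact $G$. For a convex quadratic objective and any $v\in\mathcal U$,

$$
j(v)+\min_{u\in\mathcal U}(\nabla j(v),u-v)\le V_{\rm rel}\le j(v).
$$

Both bounds are continuous in $v$, and they coincide at a minimizer. If $j$ and $\nabla j$ can be evaluated to any accuracy on step functions, then enumerating step functions computes $V_{\rm rel}$ to any accuracy. For a tracking objective with compact $G$, this number equals $V(0)$.

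**Remark 3.6.** The control $w_1$ serves only to make the objective quadratic. Step 4 also proves the theorem without $w_1$ for the convex objective $\frac12\|\max\{d_N-Cy,0\}\|^2$, which is the usual penalty for a linear state constraint.

## 4 Exact Relaxation

We now determine the cost of rounding without assuming compactness. We first introduce the feedthrough density, then treat nonlinear objectives, and finally derive the relaxation formula.

Let $A$ be bounded and self-adjoint on $L^2(\Omega)$. We identify $\psi\in L^\infty(\Omega)$ with the corresponding multiplication operator. We write *$A\ge\psi$ on $E$* if $(Af,f)\ge\int\psi f^2$ for all $f\in L^2(E)$.

**Definition 4.1.** The *feedthrough density* $\phi_A$ is the a.e. smallest measurable function such that $\phi_A\ge\kappa$ a.e. on $E$ whenever $\kappa\in\mathbb R$ and $A\ge\kappa$ on $E$.

This function exists as an essential supremum and satisfies $|\phi_A|\le\|A\|$. An essential supremum is attained along a countable subfamily. Hence there are countably many admissible pairs $(\kappa_i,E_i)$ with $\phi_A(x)=\sup\{\kappa_i:x\in E_i\}$ a.e.

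**Lemma 4.2.** *Let $\psi\in L^\infty(\Omega)$.*

1. *If $A\ge\psi$ on $E$, then $\phi_A\ge\psi$ a.e. on $E$.*
2. *For every $\theta>0$, there is a countable partition of $\Omega$, up to a null set, such that $A\ge\phi_A-\theta$ on each part.*
3. *If $\mathcal K$ is compact and self-adjoint, then $\phi_{A+\psi+\mathcal K}=\phi_A+\psi$.*

*Proof.* For assertion 1, apply the definition to $E\cap\{\psi\ge\kappa\}$ for rational $\kappa$. For assertion 2, assign $x$ to the first $i$ with $x\in E_i$ and $\kappa_i\ge\phi_A(x)-\theta$.

For assertion 3, compactness implies $\|\chi_E\mathcal K\|\to0$ as $|E|\to0$. We can thus refine the partition from assertion 2 so that $A+\psi+\mathcal K\ge\phi_A+\psi-2\theta$ on each part. Assertion 1 gives $\phi_{A+\psi+\mathcal K}\ge\phi_A+\psi$. Adding $-\psi-\mathcal K$ in the same way gives the reverse inequality. ∎

**Assumption 4.3.** The function $j:L^\infty(\Omega)\to\mathbb R$ is twice Fréchet differentiable. On bounded subsets of $L^\infty$, it is bounded below and continuous in the $L^2$-norm. For each $v$, the derivative $j'(v)$ is represented by a function in $L^1$, and $j''(v)$ by a bounded self-adjoint operator $\nabla^2j(v)$ on $L^2$.

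This includes all twice differentiable objectives on $L^2$ with bounded Hessian, the class considered in [4].

For $u\in\mathcal U$, let $u^-(x)\le u(x)\le u^+(x)$ be the nearest elements of $W$ from below and above, and put

$$
q(u)=(u-u^-)(u^+-u).
$$

A *rounding sequence* for $u$ is a sequence $w_n\rightharpoonup u$ with $w_n(x)\in\{u^-(x),u^+(x)\}$ a.e.

**Theorem 4.4.** *Let Assumption 4.3 hold, and let $\psi\in L^\infty(\Omega)$. The following are equivalent.*

1. *$\phi_{\nabla^2j(v)}\le\psi$ a.e. for every $v\in L^\infty(\Omega)$.*
2. *For every finite $W\subset\mathbb R$, every $u\in\mathcal U$ has a rounding sequence with*
$$
\limsup_{n\to\infty}j(w_n)\le j(u)+\frac12\int_\Omega\psi\,q(u).
$$

*In particular, rounding without loss is always possible if and only if no Hessian of $j$ is coercive on any $L^2(E)$ with $|E|>0$.*

We use Stegall's variational principle [26], [9, Section 1.4]. It states that if $F$ is real-valued, lower semicontinuous, and bounded below on a nonempty closed bounded convex subset of a Hilbert space, then $F+(g,\cdot)$ attains its minimum there for a dense set of $g$.

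*Proof.* Along a rounding sequence,

$$
w_n^2=(u^-+u^+)w_n-u^-u^+\rightharpoonup u^2+q(u).
$$

By Lemma 4.2, we may therefore subtract $\frac12\int\psi v^2$ from $j(v)$ and assume $\psi=0$.

Assume assertion 1. Let $\mathcal B=\{v:u^-\le v\le u^+\}$, and fix an injective compact operator $\mathcal K$ on $L^2$. For $\theta\in(0,1)$, Stegall's principle gives $g$ with $\|g\|\le\theta$ such that

$$
v\mapsto j(v)+\theta^{-1}\|\mathcal K(v-u)\|^2-\theta\|v-u\|^2+(g,v-u)
$$

has a minimizer $w_\theta$ on $\mathcal B$.

Suppose that $E=\{u^-+r\le w_\theta\le u^+-r\}$ has positive measure for some $r>0$. Every bounded $f\in L^2(E)$ is a feasible direction with both signs. The second-order necessary condition gives

$$
(\nabla^2j(w_\theta)f,f)+2\theta^{-1}\|\mathcal Kf\|^2\ge2\theta\|f\|^2 .
$$

By density, this holds on all of $L^2(E)$. Lemma 4.2 yields $\phi_{\nabla^2j(w_\theta)}\ge2\theta$ on $E$, a contradiction. Thus $w_\theta\in\{u^-,u^+\}$ a.e.

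Comparison with $v=u$ gives

$$
j(w_\theta)+\theta^{-1}\|\mathcal K(w_\theta-u)\|^2\le j(u)+O(\theta).
$$

Since $j$ is bounded below on $\mathcal B$, we get $\mathcal K(w_\theta-u)\to0$ as $\theta\to0$. Injectivity implies $w_\theta\rightharpoonup u$, and assertion 2 follows.

Conversely, suppose that assertion 1 fails. Then there are $v$, $\kappa>0$, and $E$ with $|E|>0$ such that $A:=\nabla^2j(v)\ge\kappa$ on $E$. For $r>0$, let $W$ consist of the elements of $2r\mathbb Z$ of modulus at most $\|v\|_{L^\infty}+2r$. Let $u(x)$ be a nearest odd multiple of $r$ to $v(x)$ on $E$, and a nearest even multiple elsewhere.

For any rounding sequence, $f_n=w_n-u$ satisfies $|f_n|=r\chi_E$ and tends to zero weakly-$*$ in $L^\infty$. Both $u$ and $w_n$ are within $2r$ of $v$ in $L^\infty$. Taylor expansion at $v$ gives, uniformly in $n$ and in the choice of the sequence,

$$
j(w_n)-j(u)=j'(v)f_n+(A(u-v),f_n)+\tfrac12(Af_n,f_n)+o(r^2).
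$$

The limit inferior is at least $\frac12\kappa r^2|E|-o(r^2)$. This is positive for small $r$, so assertion 2 fails. ∎

We call $A$ *pseudolocal* if $\chi_EA\chi_F$ is compact for all disjoint compact sets $E,F\subset\Omega$. This holds, for example, if the kernel of $A$ is locally square integrable away from the diagonal. It allows multiplication operators and singular integrals, neither of which is smoothing. It excludes the system (3.1)–(3.2), in which oscillations of $w_0$ travel through $Q$ undamped.

**Theorem 4.5.** *Let $j$ be convex and quadratic, with a bounded pseudolocal Hessian $A$. Then*

$$
j_0(v):=j(v)-\frac12\int_\Omega\phi_Av^2
$$

*is weakly sequentially lower semicontinuous on bounded subsets of $L^\infty$. For every $u\in\mathcal U$,*

$$
\min\Big\{\liminf_{n\to\infty}j(w_n):w_n\in\mathcal W,\ w_n\rightharpoonup u\Big\}=\bar j(u):=j(u)+\frac12\int_\Omega\phi_A\,q(u).
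$$

*In particular, $V(0)=\min_{\mathcal U}\bar j$.*

*Proof.* For the first claim, it suffices to show that $\liminf((A-\phi_A)f_n,f_n)\ge0$ if $f_n\rightharpoonup0$ and $|f_n|\le R$.

Let $\theta>0$. By Lemma 4.2 and inner regularity, there are finitely many disjoint compact sets $E_i$ that cover $\Omega$ up to measure $\theta$, such that $A-\phi_A\ge-\theta$ on each of them. Replacing $f_n$ by $\sum_i\chi_{E_i}f_n$ changes the quadratic form by $O(\sqrt\theta)$, uniformly in $n$. The mixed terms tend to zero by pseudolocality. The diagonal terms sum to at least $-\theta R^2|\Omega|$. Letting $\theta\to0$ proves the claim.

Next, write

$$
\bar j(u)=j_0(u)+\frac12\int_\Omega\phi_A\,\big(u^2+q(u)\big). \tag{4.1}
$$

The function $s\mapsto s^2+q(s)$ is the piecewise affine interpolant of $s^2$ on $W$, so it is convex. Moreover, $\phi_A\ge0$ because $A\ge0$. Thus $\bar j$ is weakly lower semicontinuous on $\mathcal U$. It agrees with $j$ on $\mathcal W$, which gives the lower bound. Theorem 4.4 with $\psi=\phi_A$ gives a sequence that attains it. The last claim follows from weak compactness of $\mathcal U$. ∎

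## 5 Input Regularization

As in [4], let $K_\varepsilon$ extend a function by zero, convolve it with a standard mollifier of radius $\varepsilon$, and restrict the result to $\Omega$. This is done on each component of $\Omega$. The operator $K_\varepsilon$ is compact and self-adjoint, does not increase the $L^2$- or $L^\infty$-norm, and tends strongly to the identity.

For a surrogate objective $J$, we measure the error in the optimal value by

$$
\operatorname{err}(J)=\sup_{\alpha>0}\Big|\inf_{\mathcal W}(J+\alpha\operatorname{TV})-V(\alpha)\Big| .
$$

**Lemma 5.1.** *Let $j$ and $J_\varepsilon$ be continuous and uniformly bounded on $\mathcal W$. Suppose that $J_\varepsilon\to j$ uniformly on each set $\{w\in\mathcal W:\operatorname{TV}(w)\le R\}$, and that $\inf_{\mathcal W}J_\varepsilon\to V_*$. Then $\operatorname{err}(J_\varepsilon)\to V(0)-V_*$.*

*Proof.* Let $V^\varepsilon(\alpha)=\inf_{\mathcal W}(J_\varepsilon+\alpha\operatorname{TV})$, and fix $\alpha_0>0$. For $\alpha\ge\alpha_0$, comparison with a constant control restricts both infima to a common set $\{\operatorname{TV}\le R\}$. Hence $V^\varepsilon\to V$ uniformly on $[\alpha_0,\infty)$. This also shows $V_*\le V(0)$.

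For $\alpha\le\alpha_0$, monotonicity gives

$$
\inf_{\mathcal W}J_\varepsilon-V(\alpha_0)\le V^\varepsilon(\alpha)-V(\alpha)\le V^\varepsilon(\alpha_0)-V(0).
$$

Letting $\varepsilon\to0$ and then $\alpha_0\to0$ yields $\limsup\operatorname{err}(J_\varepsilon)\le V(0)-V_*$. Letting $\alpha\to0$ for fixed $\varepsilon$ yields $\operatorname{err}(J_\varepsilon)\ge V(0)-\inf_{\mathcal W}J_\varepsilon$. ∎

**Theorem 5.2.**

1. *If $j$ is Lipschitz continuous on bounded subsets of $L^2$, then*
$$
\lim_{\varepsilon\to0}\operatorname{err}(j\circ K_\varepsilon)=V(0)-V_{\rm rel}.
$$
2. *In the setting of Theorem 4.5, the corrected regularization*
$$
\tilde j_\varepsilon(w)=j(K_\varepsilon w)+\frac12\int_\Omega\phi_A\big(w^2-(K_\varepsilon w)^2\big)
$$
*satisfies $\operatorname{err}(\tilde j_\varepsilon)\to0$.*

*Proof.* We have $K_\varepsilon\to\mathrm{Id}$ uniformly on compact subsets of $L^2$. In both cases, it therefore remains only to identify $V_*$ in Lemma 5.1.

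For assertion 1, compactness of $K_\varepsilon$ gives $\inf_{\mathcal W}j\circ K_\varepsilon=\inf_{\mathcal U}j\circ K_\varepsilon$. The limit superior of this value is at most $V_{\rm rel}$, since $K_\varepsilon u\to u$. Outside a boundary layer of width $\varepsilon$, the function $K_\varepsilon u$ takes values in $\operatorname{conv}W$. Its distance to $\mathcal U$ thus tends to zero uniformly in $u\in\mathcal U$. Hence $V_*=V_{\rm rel}$.

For assertion 2, pointwise convergence gives $\limsup\inf_{\mathcal W}\tilde j_\varepsilon\le V(0)$. Take asymptotic minimizers $w_\varepsilon\in\mathcal W$. Along any sequence $\varepsilon\to0$, we may pass to a subsequence with $w_\varepsilon\rightharpoonup u$. Then also $K_\varepsilon w_\varepsilon\rightharpoonup u$. Since $q(w_\varepsilon)=0$,

$$
\tilde j_\varepsilon(w_\varepsilon)=j_0(K_\varepsilon w_\varepsilon)+\frac12\int_\Omega\phi_A\big(w_\varepsilon^2+q(w_\varepsilon)\big).
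$$

Both terms in (4.1) are weakly lower semicontinuous, so the limit inferior is at least $\bar j(u)\ge V(0)$. Hence $V_*=V(0)$. ∎

If $W$ has two elements, then $w^2$ is affine in $w$ on $\mathcal W$. In that case, $\tilde j_\varepsilon$ agrees on $\mathcal W$ with a quadratic function whose Hessian $K_\varepsilon(A-\phi_A)K_\varepsilon$ satisfies (1.1). The correction thus retains the property for which mollification was introduced.

For the transport system of Section 3, assertion 1 shows that $\operatorname{err}(j_N\circ K_\varepsilon)\to0$ if and only if $N\in S$. Uniform convergence of the plain input regularization is therefore undecidable.

## 6 Application to Poroelastic and Poroviscoelastic Systems

**PDE model.** We use the model and the hypotheses of [4, Section 5], with control domain $\Omega=(0,T)$. The medium occupies a bounded connected Lipschitz domain $O\subset\mathbb R^3$. The displacement $\mathbf u$ and the pressure $p$ take values in $\mathbf X=H^1_{\Gamma_D}(O)^3$ and $Z=H^1_{\Gamma_{D,p}}(O)$, where both Dirichlet boundaries have positive measure.

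The part of the state that depends on the control has zero initial data and satisfies

$$
\begin{aligned}
\delta a_v(\mathbf u_t,\mathbf z)+a_e(\mathbf u,\mathbf z)-(p,\nabla\cdot\mathbf z)&=0&&\text{for all }\mathbf z\in\mathbf X,\\
\tfrac{d}{dt}(\nabla\cdot\mathbf u,\zeta)+k(\nabla p,\nabla\zeta)&=w(t)\,\ell(\zeta)&&\text{for all }\zeta\in Z.
\end{aligned} \tag{6.1}
$$

The elastic and viscous forms $a_e,a_v$ are bounded and coercive on $\mathbf X$, the permeability is $k>0$, and $\delta\ge0$ measures the viscoelasticity. The functional $\ell\in Z^*\setminus\{0\}$ represents a distributed fluid source or a boundary flux.

The map $G:w\mapsto(\mathbf u,p)$ is bounded from $L^2(0,T)$ to $L^2(0,T;\mathbf X\times Z)$; see [4, Section 5]. We regard it as an operator into $L^2((0,T)\times O)^4$ and consider

$$
j(w)=\tfrac12\|Gw-d\|^2+\tfrac\lambda2\|w\|^2,\qquad A=G^*G+\lambda,\qquad\lambda\ge0 .
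$$

For $\delta>0$, let $(\mathbf v_*,p_*)\in\mathbf X\times Z$ solve the stationary system

$$
\delta a_v(\mathbf v_*,\mathbf z)-(p_*,\nabla\cdot\mathbf z)=0,\qquad(\nabla\cdot\mathbf v_*,\zeta)+k(\nabla p_*,\nabla\zeta)=\ell(\zeta). \tag{6.2}
$$

The sum of the left-hand sides is coercive, so the solution exists and is unique. We have $p_*\ne0$, since otherwise $\mathbf v_*=0$ and $\ell=0$. For $\delta=0$, we set $p_*=0$.

**Theorem 6.1.** *Let $\phi=\lambda+\|p_*\|_{L^2(O)}^2$. Then $A-\phi$ is compact, $\phi_A\equiv\phi$, and*

$$
V(0)=\min_{v\in\mathcal U}\ j(v)+\frac\phi2\int_0^Tq(v)\,dt. \tag{6.3}
$$

*The same holds for the one-dimensional model of [4, Section 5.2], and there (6.3) is a convex problem.*

*Proof.* By Lemma 4.2 and Theorem 4.5, the formulas follow once $A-\phi$ is compact.

*Case 1: $\delta>0$.* At each time, (6.1) is the system (6.2) for $(\mathbf u_t,p)$, with right-hand sides $-a_e(\mathbf u,\cdot)$ and $w\ell$. Hence

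$$
(\mathbf u_t,p)=w\,(\mathbf v_*,p_*)+(L_1\mathbf u,L_2\mathbf u)
$$

for bounded operators $L_1:\mathbf X\to\mathbf X$ and $L_2:\mathbf X\to Z$. It follows that $\mathbf u(t)=\int_0^te^{(t-s)L_1}\mathbf v_*\,w(s)\,ds$. Thus $w\mapsto Gw-(0,wp_*)$ is an integral operator with a bounded Hilbert-space-valued kernel. It is Hilbert–Schmidt, so $G^*G-\|p_*\|^2$ is compact.

*Case 2: $\delta=0$.* Let $w_n\rightharpoonup0$, with states $(\mathbf u_n,p_n)$. The functions $\nabla\cdot\mathbf u_n$ are bounded in $L^2(0,T;L^2(O))\cap H^1(0,T;Z^*)$. By the Aubin–Lions lemma, they tend to zero in $L^2(0,T;Z^*)$. Consequently,

$$
\int_0^Ta_e(\mathbf u_n,\mathbf u_n)\,dt=\int_0^T(p_n,\nabla\cdot\mathbf u_n)\,dt\to0 .
$$

The first equation of (6.1) now gives $\nabla p_n\to0$ in $L^2(0,T;H^{-1}(O)^3)$.

The space $Z$ embeds compactly into $L^2(O)$ and contains no nonzero constants. The usual compactness argument gives, for every $\theta>0$,

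$$
\|p\|_{L^2}\le\theta\|p\|_Z+C_\theta\|\nabla p\|_{H^{-1}}\qquad\text{for all }p\in Z.
$$

Hence $p_n\to0$ in $L^2((0,T)\times O)$, and $G$ is compact.

*The one-dimensional model.* Both arguments apply unchanged. By (4.1), convexity follows from $A\ge\phi$, which is clear for $\delta=0$.

For $\delta>0$, the first equation reduces to $p=H_eu_x+H_vu_{xt}$ with constants $H_e,H_v>0$; see [4, Section 5.2]. Let $e_n\in Z$ be the orthonormal eigenfunctions of $-\partial_x^2$, with eigenvalues $\mu_n>0$. Denote the coefficients of $u_x$ and $p$ by $\xi_n$ and $\hat p_n$, and put $\ell_n=\ell(e_n)$ and $\gamma_n=(1+k\mu_nH_v)^{-1}$. Then

$$
\gamma_n^{-1}\xi_n'+k\mu_nH_e\xi_n=\ell_nw,\qquad\xi_n(0)=0,\qquad\hat p_n=\gamma_n(H_v\ell_nw+H_e\xi_n).
$$

The coefficients of $p_*$ are $\gamma_nH_v\ell_n$. Multiplying the differential equation by $\xi_n$ shows that $\int_0^T\ell_nw\,\xi_n\,dt\ge0$. Thus $\|\hat p_n\|^2\ge(\gamma_nH_v\ell_n)^2\|w\|^2$. Summation over $n$ gives $A\ge\phi$. ∎

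Viscoelasticity therefore contributes to the cost of rounding exactly as a Tikhonov term with weight $\|p_*\|^2$ does. For $\delta>0$, the integrality gap is positive unless the relaxed problem has a $W$-valued solution. When it is positive, the plain mollification does not converge uniformly in $\alpha$, while the corrected one does. Since $A-\phi$ is compact, every rounding sequence for a solution of (6.3) is a minimizing sequence for (P) with $\alpha=0$.

## 7 Conclusion

Without smoothing, the optimal value of a convex linear-quadratic integer control problem cannot in general be approximated by any algorithm. This already happens for one linear transport system with constant coefficients. If the Hessian is pseudolocal, the effect of the missing smoothing is instead described by its feedthrough density. This density yields the exact relaxation and a uniformly convergent input regularization.

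The negative result concerns $\alpha=0$ and uniformity as $\alpha\to0$. For each fixed rational $\alpha>0$, the values $V_N(\alpha)$ can be approximated by a finite search. Our example also uses many control components that depend on space. We do not know whether the same phenomenon occurs for a natural PDE with a control that depends only on time.
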